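# Accelerated proximal gradient methods beyond the affine-quadratic case: polynomial programs and second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moursi, Naguib, Pavlovic and Vavasis [18], and then Bartz, Bauschke, Gao and Moursi [4], proved that FISTA converges strongly when a convex quadratic is minimized over a closed affine subspace of a Hilbert space. Their arguments need an affine iteration map and so exclude inequality constraints. We prove that FISTA converges strongly on every solvable convex program with finitely many convex polynomial constraints. No closed range condition, error bound or constraint qualification is needed. The classical critical parameters are covered, and for them the objective error is $o(1/k^2)$. Strictly feasible second-order cone constraints may be added if some solution avoids the apex of each cone. This proviso cannot be dropped. We construct a quadratic objective and a single second-order cone constraint for which convergence is only weak, from an open set of starting points and for every admissible parameter sequence.

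## 1 Introduction

In what follows, $X$ is a real Hilbert space and

$$f:X\to\mathbb R \text{ is convex and $\beta$-smooth},\qquad g:X\to\left]-\infty,+\infty\right]\text{ is convex, lower semicontinuous and proper}.$$

We consider the minimization of $F:=f+g$, assume that $S:=\operatorname{argmin}F\neq\varnothing$, and write $\mu:=\min F(X)$. The proximal gradient operator is $T:=\operatorname{Prox}_{g/\beta}(\mathrm{Id}-\frac1\beta\nabla f)$. A parameter sequence $(t_k)_{k\in\mathbb N}$ is *admissible* if

$$t_0=1,\qquad t_k\ge1,\qquad t_{k+1}^2-t_{k+1}\le t_k^2 .\tag{1}$$

Starting from $y_0=x_0\in X$, the accelerated proximal gradient (APG) method is

$$x_{k+1}=Ty_k,\qquad y_{k+1}=x_{k+1}+\frac{t_k-1}{t_{k+1}}(x_{k+1}-x_k).\tag{2}$$

Equality in the last condition of (1) gives Nesterov's method [19] and Beck and Teboulle's FISTA [8]. This rule and $t_k=(k+2)/2$ are called *critical*. The more damped parameters of Chambolle and Dossal [12] are admissible, and so is $t_k\equiv1$, which gives the proximal gradient method.

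**Example 1.1 (convex polynomial programs).** By a polynomial we mean a continuous function whose restrictions to lines are polynomials of uniformly bounded degree. Let $f$ be a convex quadratic, let $c_0,\dots,c_m$ be convex polynomials, and let $U$ be a closed affine subspace of arbitrary dimension and codimension. The problem

$$\text{minimize } f(x)+c_0(x)\quad\text{subject to } x\in U,\quad c_1(x)\le0,\ \dots,\ c_m(x)\le0\tag{3}$$

fits our setting, with $g$ equal to $c_0$ plus the indicator function of the feasible set. The *affine-quadratic case* is $c_0=0$, $m=0$.

**Earlier and recent work.** Convergence of the iterates for critical parameters was established in 2025 by Jang and Ryu [15] and by Boţ, Fadili and Nguyen [9], the latter proving weak convergence in Hilbert space. In the affine-quadratic case, Moursi, Naguib, Pavlovic and Vavasis [18] identified the limit as $P_Sx_0$ and obtained strong convergence under closedness assumptions. These assumptions were removed in [4].

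In the other direction, Bauschke and Tung [7] showed that FISTA may converge only weakly. As in Hundal's example [14], their feasible set is a cone generated by a specially designed curve. This left open what happens under the inequality constraints of ordinary convex programming. A planar example in [18] shows that the formula $P_Sx_0$ already fails once linear inequalities are involved.

**Contribution.** The following results hold for every admissible parameter sequence.

- **R1.** APG converges strongly on every problem (3) that has a solution. The same holds for all problems built from such data by sums, maxima, affine substitutions and Moreau envelopes (Theorem 5.7). For FISTA we also obtain $\sum_k k(F(x_k)-\mu)<\infty$ and $F(x_k)-\mu=o(1/k^2)$. For general convex problems these estimates are known under stronger damping [12, 2].
- **R2.** Finitely many strictly feasible constraints $\|B_jx\|\le\tau_j(x)$, with $B_j$ and $\tau_j$ affine, may be added if no $\tau_j$ vanishes identically on $S$ (Theorem 5.7). In R1 and R2 the limit depends continuously on $x_0$, and it equals $P_Sx_0$ when $S$ is affine (Corollary 4.3).
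- **R3.** Without the condition on $\tau_j$, strong convergence fails for a quadratic objective and one such constraint (Theorem 6.2). Thus it holds for all convex quadratically constrained quadratic programs, but not for all programs with second-order cone constraints.

**Remark 1.2 (origin of the ideas).** Bruck [10] derived strong convergence of gradient flows from evenness; see [1] for accelerated flows with supercritical damping. We replace evenness by an approximate nonnegative factorization of Bregman distances, inspired by Yannakakis' factorization of slack matrices [20]. The resulting inequality, Theorem 2.2, has the form studied in [16] for products of linear projections. The symmetry coefficient in Section 5 is taken from [5], and Lemma 5.2 is a version of the engulfing property [13]. Our treatment of critical parameters combines a form of constraint identification (compare [11]) with the observation from [3] that flat objectives need less damping.

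**Organization and notation.** Section 2 introduces functions of finite type and proves the metric inequality on which the paper rests. Section 3 collects energy estimates. Sections 4 and 5 prove R1 and R2, and Section 6 proves R3. Our notation follows [6].

Dividing $f$ and $g$ by $\beta$ leaves (2) unchanged, so **we assume $\beta=1$**. For a convex function $h$ and $u\in\partial h(x)$ we write

$$D_h(w;x,u):=h(w)-h(x)-\langle u,w-x\rangle\ge0,$$

or $D_h(w,x)$ if $h$ is differentiable. For a sequence $(a(n))$ we write $a(i,j]:=\sum_{i<n\le j}a(n)$.

## 2 A general framework for functions of finite type

**Definition 2.1.** A proper convex function $h$ on $X$ is *of finite type at* $p\in\operatorname{dom}h$ if, for every bounded set $\Omega\subseteq X$, there are $m\in\mathbb N$ and $\kappa\ge1$ such that the following hold.

**(F1)** There are maps $a:\operatorname{gra}\partial h\to\mathbb R^m_+$ and $b:\Omega\cap\operatorname{dom}h\to\mathbb R^m_+$ such that, for all $(x,u)$ and $w$ in their domains,

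$$D_h(w;x,u)\le\kappa\big(a(x,u)\cdot b(w)+D_h(p;x,u)\big),\qquad a(x,u)\cdot b(w)\le\kappa\big(D_h(w;x,u)+D_h(p;x,u)\big).$$

**(F2)** Suppose that $x_k\in\Omega$, $u_k\in\partial h(x_k)$, $u_k\to u$ and $D_h(p;x_k,u_k)\to0$, so that $u\in\partial h(p)$. Then $D_h(x_k;p,u)\le\kappa D_h(p;x_k,u_k)$ for all large $k$.

Property (F1) will be used through the next theorem. It says that a sequence whose squared distances factor in this way cannot travel far by taking many small steps.

**Theorem 2.2.** *For all $m\in\mathbb N$ and $\kappa\ge1$ there is $\Gamma(m,\kappa)\ge1$ with the following property. Let $\rho$ be a pseudometric on $\{0,\dots,N\}$, and let $\ell(n)\ge0$ and $a(n),b(n)\in\mathbb R^m_+$ for $1\le n\le N$. Suppose that, whenever $0\le i<j\le N$,*

(a) $\rho(j-1,j)^2\le\ell(j)$;

(b) $\rho(i,j)^2\le a(i,j]\cdot b(j)+\ell(i,j]$;

(c) $a(i,j]\cdot b(j)\le\kappa\big(\rho(i,j)^2+\ell(i,j]\big)$.

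*Then $\rho(0,N)^2\le\Gamma(m,\kappa)\,\ell(0,N]$.*

*Proof.* Replace $\rho(i,j)$ by the pseudometric $(\rho(i,j)^2+\ell(i,j])^{1/2}$, and replace $\ell$ by $2\ell$. This shows that it suffices to prove the theorem under (a), (b) and

(c′) $a(i,j]\cdot b(j)\le\kappa\rho(i,j)^2$.

We use induction on $m$. The case $m=0$ is (b). Let $\Gamma$ be the constant for $m-1$, and let $\bar a,\bar b$ be the last coordinates of $a,b$. All constants below depend only on $\Gamma$, $\kappa$ and, where it appears, $\varepsilon$.

*Step 1: removing the last coordinate.* Let $n_0<\dots<n_r$ and $e_1,\dots,e_r\ge0$ satisfy $\bar a(n_i,n_j]\,\bar b(n_j)\le e_{i+1}+\dots+e_j$ for all $i<j$. Then

$$\rho(n_0,n_r)^2\le\Gamma\sum_{h=1}^r\big(\ell(n_{h-1},n_h]+e_h+\rho(n_{h-1},n_h)^2\big).\tag{4}$$

To see this, apply the induction hypothesis to the points $n_0,\dots,n_r$. Use the first $m-1$ coordinates of $a(n_{h-1},n_h]$ and $b(n_h)$, and take the $h$th summand of (4) as the new $\ell(h)$.

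*Step 2: a local estimate.* We claim that for each $\varepsilon>0$ there is $C_\varepsilon\ge1$ such that, for all $i<j$,

$$\rho(i,j)^2\le\varepsilon\,\bar a(i,j]\,Y+C_\varepsilon\,\ell(i,j],\qquad\text{where } Y:=\max_{i<n\le j}\bar b(n).\tag{5}$$

Put $\vartheta:=\varepsilon/(2\Gamma)$. Call an index $n$ with $i<n\le j$ *high* if $\bar b(n)>\vartheta Y$, and *low* otherwise. By (a) and (c′), $\bar a(n)\bar b(n)\le\kappa\ell(n)$. Hence $\bar a(n)Y\le\kappa\ell(n)/\vartheta$ for high $n$. If $i'+1,\dots,j'$ are all high, then (4), applied to the consecutive indices $i',\dots,j'$, gives

$$\rho(i',j')^2\le C'\ell(i',j'],\qquad C':=\Gamma(2+\kappa/\vartheta).$$

Let $n_0:=i$, and let $n_1<\dots<n_r$ be the low indices. The last display and (a) give

$$\rho(n_{h-1},n_h)^2\le2C'\ell(n_{h-1},n_h],\qquad\rho(n_r,j)^2\le C'\ell(n_r,j].$$

Now (4) with $e_h:=\vartheta Y\bar a(n_{h-1},n_h]$ yields

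$$\rho(i,n_r)^2\le\tfrac\varepsilon2\,\bar a(i,j]\,Y+\Gamma(1+2C')\,\ell(i,j].$$

Since $\rho(i,j)^2\le2\rho(i,n_r)^2+2\rho(n_r,j)^2$, the claim follows.

*Step 3: doubling blocks.* Put $\Lambda(n):=\bar a(0,n]$ and $n_0:=0$. As long as one exists, let $n_h$ be the least $n$ with $n_{h-1}<n\le N$ and $\Lambda(n)\ge2\Lambda(n_{h-1})$. This produces $1=n_1<\dots<n_r$, and

$$\Lambda(n_h)\le2\,\bar a(n_{h-1},n_h]\qquad(1\le h\le r).\tag{6}$$

Set $n_{r+1}:=N$ and $\Delta_h:=\max\{\rho(n_{h-1},n)^2: n_{h-1}\le n\le n_h\}$ for $1\le h\le r+1$.

Let $1\le h\le r$ and $n_h<n'\le n<n_{h+1}$. By construction, $\bar a(n_h,n]\le\Lambda(n_h)$. Therefore (6) and (c′) give

$$\bar a(n_h,n]\,\bar b(n')\le2\,\bar a(n_{h-1},n']\,\bar b(n')\le2\kappa\rho(n_{h-1},n')^2\le4\kappa(\Delta_h+\Delta_{h+1}).$$

Insert this into (5) with $\varepsilon:=1/(32\kappa)$, and use (a) for one further step. We obtain

$$\Delta_{h+1}\le\tfrac14(\Delta_h+\Delta_{h+1})+2C_\varepsilon\,\ell(n_h,n_{h+1}].$$

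As $\Delta_1\le\ell(1)$, summation gives $\sum_{h=1}^{r+1}\Delta_h\le4C_\varepsilon\ell(0,N]$.

Finally, (6) and (c′) give $\Lambda(n_h)\bar b(n_h)\le2\kappa\Delta_h$ for $1\le h\le r$. So (4) applies with $e_h:=2\kappa\Delta_h$, and

$$\rho(0,n_r)^2\le\Gamma\big(1+4C_\varepsilon(2\kappa+1)\big)\ell(0,N].$$

Together with $\rho(n_r,N)^2\le\Delta_{r+1}$, this completes the induction. ∎

## 3 Energy estimates for the iterates of APG

Only the standing assumptions and (1) are used in this section. Set

$$G_k:=y_k-x_{k+1},\qquad u_k:=G_k-\nabla f(y_k)\in\partial g(x_{k+1}),\qquad z_k:=x_k+t_k(y_k-x_k).$$

Then (2) gives

$$z_{k+1}=z_k-t_kG_k,\qquad x_{k+1}=\big(1-\tfrac1{t_k}\big)x_k+\tfrac1{t_k}z_{k+1},\qquad y_k=\big(1-\tfrac1{t_k}\big)x_k+\tfrac1{t_k}z_k.\tag{7}$$

For $k\ge1$ put

$$\delta_k:=F(x_k)-\mu,\qquad W_k:=\delta_k+\tfrac12\|x_k-x_{k-1}\|^2,\qquad A_k:=t_0+\dots+t_{k-1},$$

$$E_k(w):=t_{k-1}^2\delta_k+\tfrac12\|z_k-w\|^2,\qquad V_k:=E_k(x_k),$$

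and let $E_0(w):=\frac12\|x_0-w\|^2$. Condition (1) implies $t_{k-1}^2\le A_k$, $t_k\le2t_{k-1}$ and $A_{k+1}\le3A_k$. Since $z_k-x_k=(t_{k-1}-1)(x_k-x_{k-1})$, we have

$$V_k\le A_kW_k,\qquad E_k(w)\le2V_k+\|x_k-w\|^2,\qquad\|x_k-w\|^2\le4V_k+4E_k(w).\tag{8}$$

The descent lemma shows that $\gamma_k:=\frac12\|G_k\|^2-D_f(x_{k+1},y_k)\ge0$. For $w\in\operatorname{dom}g$ define

$$R_k(w):=D_f(w,y_k)+D_g(w;x_{k+1},u_k)+\gamma_k\ge0.\tag{9}$$

Expanding the Bregman distances gives

$$R_k(w)=F(w)-F(x_{k+1})-\langle G_k,w-y_k\rangle-\tfrac12\|G_k\|^2.\tag{10}$$

Finally, let $\sigma_0:=0$ and, for $k\ge1$,

$$\sigma_k:=(t_k^2-t_k)R_k(x_k)+(t_{k-1}^2-t_k^2+t_k)\delta_k\ge0.$$

Item (i) below is the estimate of [8] with its remainders retained. Items (ii) and (iii) follow [18, Section 3] and [12], respectively.

**Lemma 3.1.** *Let $w\in\operatorname{dom}g$ and $p\in S$. Then the following hold.*

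(i) $E_{k+1}(w)+t_kR_k(w)+\sigma_k=E_k(w)+t_k(F(w)-\mu)$.

(ii) *$E_k(p)$ is nonincreasing, and $\sum_k(t_kR_k(p)+\sigma_k)<\infty$. For $l\ge k$, the points $x_l,y_l,z_l$ lie within $\max\{\|x_k-p\|,\sqrt{2E_k(p)}\}$ of $p$.*

(iii) *If $1\le k<l$, then $\sum_{j=k}^{l-1}t_jW_{j+1}\le3V_k+3\sum_{j=k}^{l-1}t_j\delta_{j+1}$.*

(iv) *For $A\ge1$, the set $I:=\{j:A<A_j\le9A\}$ contains an index $k$ with $A_kW_k\le5\sum_{j\in I}t_{j-1}W_j$.*

*Proof.* (i): By (10), the sum $t_kR_k(w)+(t_k^2-t_k)R_k(x_k)$ equals

$$t_k(F(w)-\mu)+(t_k^2-t_k)\delta_k-t_k^2\delta_{k+1}+\langle t_kG_k,z_k-w\rangle-\tfrac12\|t_kG_k\|^2 .$$

Terms with the factor $t_k^2-t_k$ are omitted when $k=0$. By (7), the last two terms add up to $\frac12\|z_k-w\|^2-\frac12\|z_{k+1}-w\|^2$.

(ii): Take $w=p$ in (i) and use the convex combinations in (7).

(iii): By (10), the inequality $R_j(x_j)\ge0$ reads $W_{j+1}\le\delta_j+\frac12\|y_j-x_j\|^2$. Multiplying by $t_j^2$ and using (1), we get

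$$V_{j+1}+\tfrac12t_j\|x_{j+1}-x_j\|^2\le t_j^2W_{j+1}\le V_j+t_j\delta_j\le V_j+2t_{j-1}\delta_j.$$

Sum over $j$ and use $t_{k-1}\delta_k\le V_k$.

(iv): Since $A_1=1$ and $A_{j+1}\le3A_j$, the largest $A_j$ not exceeding $9A$ is greater than $3A$. Thus $\sum_{j\in I}t_{j-1}\ge2A$. Take $k\in I$ with $W_k$ minimal. ∎

**Fact 3.2** [6, Theorem 18.15]. *If $h$ is convex and $1$-smooth, then so is $\frac12\|\cdot\|^2-h$, and $\|\nabla h(x)-\nabla h(y)\|^2\le2D_h(x,y)$.*

**Lemma 3.3.** $\sum_kt_k\|G_k\|^2<\infty$.

*Proof.* Fix $p\in S$ and put $d_k:=\|\nabla f(x_k)-\nabla f(p)\|^2$ for $k\ge1$. We have

$$\delta_k=D_f(x_k,p)+D_g(x_k;p,-\nabla f(p)).\tag{11}$$

Hence Fact 3.2 gives both $d_k\le2\delta_k$ and $d_k\le4R_k(x_k)+4R_k(p)$. Average these bounds with weights $1-\vartheta$ and $\vartheta$, where $\vartheta:=(t_k^2-t_k)/t_{k-1}^2\in[0,1]$. Since $\vartheta t_{k-1}\le\sqrt\vartheta\,t_{k-1}\le t_k$, this yields

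$$t_{k-1}d_k\le4\sigma_k+4t_kR_k(p).$$

Fact 3.2, applied to $\frac12\|\cdot\|^2-f$, gives $\|G_k-\nabla f(y_k)+\nabla f(x_{k+1})\|^2\le2\gamma_k$. Therefore

$$\|G_k\|^2\le3\big(2\gamma_k+2D_f(p,y_k)+d_{k+1}\big)\le6R_k(p)+3d_{k+1}.$$

Multiply by $t_k$ and apply Lemma 3.1(ii). ∎

## 4 Strong convergence for functions of finite type

In this section $f$ and $g$ are of finite type at a common point $p\in S$. Let $\Omega$ be the closed ball of radius $\|x_0-p\|$ about $p$, which contains all iterates by Lemma 3.1(ii). Let $\kappa$ be a constant that works on $\Omega$ for both functions.

We first use (F2) to recover the summability that is usually obtained from extra damping.

**Proposition 4.1.** $\sum_kt_kW_{k+1}<\infty$.

*Proof.* We have $R_k(p)\to0$ and $G_k\to0$. By Fact 3.2, $\nabla f(y_k)\to\nabla f(p)$, and so $u_k\to-\nabla f(p)$. Thus (F2) applies to $f$ along $(y_k,\nabla f(y_k))$ and to $g$ along $(x_{k+1},u_k)$. For large $k$,

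$$D_f(y_k,p)+D_g(x_{k+1};p,-\nabla f(p))\le\kappa R_k(p).$$

The descent lemma for $D_f(\cdot,p)$ and Fact 3.2 give $D_f(x_{k+1},p)\le2D_f(y_k,p)+\|G_k\|^2$. By (11), $\delta_{k+1}\le2\kappa R_k(p)+\|G_k\|^2$ for large $k$. Lemmas 3.1(ii) and 3.3 now give $\sum_kt_k\delta_{k+1}<\infty$, and Lemma 3.1(iii) finishes the proof. ∎

**Theorem 4.2.** *Suppose that $f$ and $g$ are of finite type at some $p\in S$. Then, for every starting point and every admissible parameter sequence, $(x_k)$, $(y_k)$ and $(z_k)$ converge strongly to one point $x^*\in S$. Moreover, $\sum_kt_k\delta_{k+1}<\infty$ and $t_k^2\delta_{k+1}\to0$.*

*Proof.* Let $k_n$ be the index given by Lemma 3.1(iv) for $A=9^n$. Put $\xi_n:=x_{k_n}$ and $e_n:=A_{k_n}W_{k_n}$. Then $A_{k_n}\le81A_{k_{n-1}}$, and $\sum_ne_n<\infty$ by Proposition 4.1. With Lemma 3.1(ii), it follows that

$$\omega(n):=e_{n-1}+e_n+\sum_{k_{n-1}\le k<k_n}\big(t_kR_k(p)+\sigma_k\big)$$

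is summable. We check the hypotheses of Theorem 2.2 for $\rho(i,j):=\|\xi_i-\xi_j\|$.

First, Lemma 3.1(i) with $w=\xi_{n-1}$ gives, for $k_{n-1}\le l\le k_n$,

$$\tfrac12\|z_l-\xi_{n-1}\|^2\le V_{k_{n-1}}+A_{k_n}\delta_{k_{n-1}}\le82e_{n-1}.$$

By (7), $\xi_n$ is a convex combination of $\xi_{n-1}$ and these $z_l$. Hence

$$\rho(n-1,n)^2\le164\,\omega(n).\tag{12}$$

Next, let $i<j$ and put $H:=\sum_{k_i\le k<k_j}t_kR_k(\xi_j)$. Summing Lemma 3.1(i) with $w=\xi_j$ gives

$$H+V_{k_j}+\sum_{k_i\le k<k_j}\sigma_k=E_{k_i}(\xi_j)+(A_{k_j}-A_{k_i})\delta_{k_j}.$$

In view of (8),

$$H\le\rho(i,j)^2+2e_i+e_j,\qquad\rho(i,j)^2\le4\Big(H+e_i+e_j+\sum_{k_i\le k<k_j}\sigma_k\Big).\tag{13}$$

Concatenate the vectors that (F1) provides for $f$ and for $g$. By (9), we obtain nonnegative vectors $a^k$ and $\tilde b(w)$, of a fixed length, such that for $w\in\Omega\cap\operatorname{dom}g$

$$R_k(w)\le\kappa\big(a^k\cdot\tilde b(w)+R_k(p)\big),\qquad a^k\cdot\tilde b(w)\le\kappa\big(R_k(w)+R_k(p)\big).$$

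Set $a(n):=4\kappa\sum_{k_{n-1}\le k<k_n}t_ka^k$ and $b(n):=\tilde b(\xi_n)$. Then (13) yields

$$\rho(i,j)^2\le a(i,j]\cdot b(j)+4\kappa\,\omega(i,j],\qquad a(i,j]\cdot b(j)\le4\kappa^2\big(\rho(i,j)^2+2\omega(i,j]\big).$$

Together with (12), these are the hypotheses of Theorem 2.2, with $\ell:=164\kappa\omega$ and constant $4\kappa^2$, on every finite range of indices. Hence $\|\xi_i-\xi_j\|^2\le\Gamma\ell(i,j]$ with $\Gamma$ independent of $i$ and $j$. So $(\xi_n)$ is a Cauchy sequence. Its limit $x^*$ lies in $S$, because $F$ is lower semicontinuous and $\delta_{k_n}\to0$.

By (8), $E_{k_n}(x^*)\le2e_n+\|\xi_n-x^*\|^2\to0$. Lemma 3.1(ii), applied at $x^*$, shows that $E_k(x^*)\to0$ and that all three sequences converge to $x^*$. In particular $t_k^2\delta_{k+1}\to0$. The summability is part of Proposition 4.1. ∎

**Corollary 4.3 (the limit).** *In Theorem 4.2, fix $(t_k)$ and write $\Phi(x_0):=x^*$. Then $\Phi$ is a continuous retraction of $X$ onto $S$, and $\|\Phi(x_0)-s\|\le\|x_0-s\|$ for all $s\in S$. If $S$ is affine, then $\Phi=P_S$.*

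*Proof.* The inequality is Lemma 3.1(ii) with $k=0$, and it shows that $\Phi$ fixes $S$ pointwise. The function $s\mapsto\|x_0-s\|^2-\|x^*-s\|^2$ is affine and nonnegative on $S$. If $S$ is affine, this function is therefore constant on $S$. Then $x_0-x^*\perp S-S$, that is, $x^*=P_Sx_0$.

Given $\varepsilon>0$, choose $k\ge1$ with $\max\{\|x_k-x^*\|,\sqrt{2E_k(x^*)}\}<\varepsilon$. The maps $T$ and $F\circ T$ are continuous, the latter because the Moreau envelope of $g$ is continuous. So the same inequality, with the same $x^*$, holds for all starting points near $x_0$. By Lemma 3.1(ii), their limits lie within $\varepsilon$ of $x^*$. ∎

## 5 Strong convergence under polynomial and conic constraints

We call a continuous, Gâteaux differentiable convex function $c$ on a Hilbert space *balanced* if there is $\theta\ge1$ such that

$$D_c(\xi,\eta)\le\theta D_c(\eta,\xi)\qquad\text{for all }\xi,\eta.$$

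Sums of balanced functions are balanced, and so are their compositions with continuous affine maps.

**Example 5.1.**

(i) *Every convex polynomial is balanced.* Put $\varphi(s):=c(\eta+s(\xi-\eta))$. Then $D_c(\xi,\eta)=\int_0^1(1-s)|\varphi''(s)|\,ds$ and $D_c(\eta,\xi)=\int_0^1s|\varphi''(s)|\,ds$. These are two norms of $\varphi''$ on a fixed finite-dimensional space, so they are equivalent.

(ii) *If $1<q<\infty$ and $B$ is a continuous affine map into an $L^q$ space, then $\|B(\cdot)\|_q^q$ is balanced.* For $|\cdot|^q$ on $\mathbb R$, the ratio of the two Bregman distances is homogeneous of degree zero. It extends continuously to the unit circle of $\mathbb R^2$, with value $1$ on the diagonal, and is therefore bounded. Now integrate.

**Lemma 5.2.** *Let $c$ be balanced. Then the following hold.*

(i) *For each $\eta$, the set $\{v:D_c(\eta+v,\eta)=0\}$ is a closed linear subspace.*

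(ii) *There is $C_\theta\ge1$ such that $D_c(\xi,\zeta)\le C_\theta\big(D_c(\xi,\eta)+D_c(\eta,\zeta)\big)$ for all $\xi,\eta,\zeta$.*

*Proof.* See Appendix A. ∎

**Definition 5.3.** A proper function $h$ on $X$ is *representable* if there are a Hilbert space $Y$, a bounded linear map $\pi:Y\to X$, a closed affine subspace $U\subseteq Y$ and balanced functions $c_0,\dots,c_m$ on $Y$ such that

$$h(x)=\min\{c_0(\xi):\ \xi\in U,\ c_1(\xi)\le0,\dots,c_m(\xi)\le0,\ \pi\xi=x\}.$$

The minimum must be attained when the set is nonempty, and $\min\varnothing=+\infty$.

The functions $f$ and $g$ in Example 1.1 are representable. The following operations preserve representability whenever the result is proper.

- *Sums:* take the product of the two representations and impose $\pi_1\xi_1=\pi_2\xi_2$.
- *Finite maxima:* proceed as for sums, and minimize a new real variable that bounds the objectives.
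- *Composition with a continuous affine map $B$:* adjoin the variable $x$ and impose $\pi\xi=Bx$.
- *Moreau envelopes of lower semicontinuous functions:* adjoin $x$ and add $\frac12\|x-\pi\xi\|^2$ to the objective.

In particular, the squared distance to the feasible set of (3) is representable.

**Fact 5.4** [17, Section 8.3]. *Let $c_0,\dots,c_m$ be real convex functions on a convex set $U$, and suppose that $c_1,\dots,c_m$ are all negative at some point of $U$. Let $\xi$ minimize $c_0$ over $U$ subject to $c_1,\dots,c_m\le0$. Then there are $\lambda_1,\dots,\lambda_m\ge0$ such that $\lambda_ic_i(\xi)=0$ for all $i\ge1$ and $\xi$ minimizes $c_0+\sum_i\lambda_ic_i$ over $U$.*

**Proposition 5.5.** *A representable function $h$ is of finite type at every $p\in\operatorname{dom}h$.*

*Proof.* Write $C:=\{\xi\in U:c_1(\xi)\le0,\dots,c_m(\xi)\le0\}$ and $D_i:=D_{c_i}$. Let $\theta$ work for all $c_i$.

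We first arrange strict feasibility. Suppose that a constraint function $c_i$ vanishes on $C$, and fix $\eta\in C$. Then $\langle\nabla c_i(\eta),\cdot-\eta\rangle$ and $D_i(\cdot,\eta)$ vanish on $C$. By Lemma 5.2(i), both vanish on the closed affine hull of $C$, and hence so does $c_i$. Replace $U$ by this hull and delete all such constraints; the set $C$ is unchanged. Each remaining constraint is negative somewhere on $C$. By averaging, they are all negative at one point $\xi^\circ\in C$.

For each $w\in\operatorname{dom}h$, fix a minimizer $\hat w\in C$ in Definition 5.3. Let $u\in\partial h(x)$. Then $\hat x$ minimizes $c_0-\langle u,\pi(\cdot)\rangle$ over $C$. Take multipliers from Fact 5.4 and put $\lambda_0:=1$. The derivative of the Lagrangian along $U$ vanishes at $\hat x$, so

$$\sum_{i=0}^m\lambda_ic_i(\eta)-h(x)-\langle u,\pi\eta-x\rangle=\sum_{i=0}^m\lambda_iD_i(\eta,\hat x)\qquad(\eta\in U).\tag{14}$$

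Put $s_0(w):=0$ and $s_i(w):=-c_i(\hat w)\ge0$ for $i\ge1$. Taking $\eta=\hat w$ gives

$$D_h(w;x,u)=\sum_{i=0}^m\lambda_i\big(s_i(w)+D_i(\hat w,\hat x)\big).\tag{15}$$

(F1): Set $a_i(x,u):=\lambda_i$ and $b_i(w):=s_i(w)+D_i(\hat w,\hat p)$. By Lemma 5.2(ii),

$$D_i(\hat w,\hat x)\le C_\theta\big(D_i(\hat w,\hat p)+D_i(\hat p,\hat x)\big),\qquad D_i(\hat w,\hat p)\le\theta C_\theta\big(D_i(\hat w,\hat x)+D_i(\hat p,\hat x)\big).$$

Also $\sum_i\lambda_iD_i(\hat p,\hat x)\le D_h(p;x,u)$ by (15). Hence (F1) holds with constant $\theta C_\theta$.

(F2): Let $(x_k,u_k)$ and $u$ be as in (F2). Let $\lambda^k$ be the corresponding multipliers, and put $\varepsilon_k:=D_h(p;x_k,u_k)$. By (14),

$$\sum_{i=0}^m\lambda_i^kc_i(\eta)-h(p)-\langle u_k,\pi\eta-p\rangle+\varepsilon_k\ge0\qquad(\eta\in U).$$

The choice $\eta=\xi^\circ$ shows that $(\lambda^k)$ is bounded. It therefore suffices to prove (F2), with a fixed constant, along each subsequence on which $\lambda^k$ converges. Let $\lambda^*$ be the limit along such a subsequence. Then

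$$L(\eta):=\sum_{i=0}^m\lambda_i^*c_i(\eta)-h(p)-\langle u,\pi\eta-p\rangle\ge0\qquad(\eta\in U).$$

Since $L(\hat p)\le0$, the point $\hat p$ minimizes $L$ on $U$, with value $0$. Hence $L=\sum_i\lambda_i^*D_i(\cdot,\hat p)$ on $U$.

For large $k$ we have $\lambda^*\le2\lambda^k$ componentwise. Complementarity then gives $\lambda^*_ic_i(\hat x_k)=0$ for $i\ge1$. Consequently,

$$D_h(x_k;p,u)=L(\hat x_k)=\sum_i\lambda_i^*D_i(\hat x_k,\hat p)\le2\theta\sum_i\lambda_i^kD_i(\hat p,\hat x_k)\le2\theta\varepsilon_k.\qquad∎$$

We now add second-order cone constraints. Let $B_1,\dots,B_r$ be continuous affine maps from $X$ to Hilbert spaces, and let $\tau_1,\dots,\tau_r$ be continuous affine functions. Set

$$K:=\{x\in X:\|B_jx\|\le\tau_j(x),\ j=1,\dots,r\}.\tag{16}$$

**Proposition 5.6.** *Let $h_0$ be representable, and suppose that some $x^\circ\in\operatorname{dom}h_0$ satisfies all inequalities in (16) strictly. Then $h:=h_0+\iota_K$ is of finite type at every $p\in\operatorname{dom}h$ with $\tau_j(p)>0$ for all $j$.*

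*Proof.* Given $\Omega$, choose $M\ge1$ such that $\tau_j\le M\tau_j(p)$ on $\Omega$ for all $j$. For $w\in K$ write $B_jw=\tau_j(w)\phi_j(w)$ with $\|\phi_j(w)\|\le1$. On the unit ball, the symmetric function

$$d(e,\phi):=1-\langle e,\phi\rangle=\tfrac12\|e-\phi\|^2+\tfrac12(1-\|e\|^2)+\tfrac12(1-\|\phi\|^2)$$

satisfies

$$d(e,\phi)\le2d(e,\psi)+2d(\psi,\phi).\tag{17}$$

Let $u\in\partial h(x)$. By Fact 5.4 and the subdifferential sum rule,

$$u=u^0+\sum_j\lambda_j\nabla\big(\langle e_j,B_j(\cdot)\rangle-\tau_j\big),$$

where $u^0\in\partial h_0(x)$, $\lambda_j\ge0$, $\|e_j\|\le1$ and $\lambda_j\tau_j(x)d(e_j,\phi_j(x))=0$. Hence, for $w\in\operatorname{dom}h$,

$$D_h(w;x,u)=D_{h_0}(w;x,u^0)+\sum_j\lambda_j\tau_j(w)\,d(e_j,\phi_j(w)).\tag{18}$$

(F1): To the vectors given by Proposition 5.5 for $h_0$, append the coordinates $a_j:=\lambda_j$ and $b_j(w):=\tau_j(w)d(\phi_j(p),\phi_j(w))$. Both inequalities follow from (17), (18) and $\tau_j(w)\le M\tau_j(p)$.

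(F2): Let $(x_k,u_k)$ and $u$ be as in (F2). By (18) with $w=x^\circ$, the multipliers $\lambda^k$ are bounded. As before, we may assume that $\lambda^k\to\lambda^*$.

Now take $w=p$ in (18). It shows that $D_{h_0}(p;x_k,u_k^0)\to0$. If $\lambda_j^*>0$, it also shows that $d(e^k_j,\phi_j(p))\to0$, so that $e_j^k\to\phi_j(p)$ and $\|\phi_j(p)\|=1$. Therefore $u^0_k$ converges to some $u_*^0\in\partial h_0(p)$, and

$$D_h(x_k;p,u)=D_{h_0}(x_k;p,u_*^0)+\sum_j\lambda_j^*b_j(x_k).$$

Property (F2) for $h_0$ controls the first term. For large $k$ we have $\lambda^*\le2\lambda^k$, so (17) and complementarity give

$$\lambda_j^*b_j(x_k)\le4M\lambda_j^k\tau_j(p)\,d(e_j^k,\phi_j(p)).$$

By (18) with $w=p$, this proves (F2). ∎

We can now state the main result.

**Theorem 5.7 (strong convergence of APG).** *Suppose that $S\ne\varnothing$, that $f$ is representable, and that one of the following holds.*

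(i) *$g$ is representable.*

(ii) *$g=g_0+\iota_K$, where $g_0$ is representable and $K$ is given by (16); some point of $\operatorname{dom}g_0$ satisfies the inequalities in (16) strictly; and no $\tau_j$ vanishes identically on $S$.*

*Then, for every starting point and every admissible parameter sequence, $(x_k)$ and $(y_k)$ converge strongly to the same point of $S$, and Corollary 4.3 applies. If $t_k\ge(k+2)/2$, as for FISTA, then*

$$\sum_{k\ge1}k\,(F(x_k)-\mu)<\infty\qquad\text{and}\qquad F(x_k)-\mu=o(1/k^2).$$

*In particular, these conclusions hold for every solvable problem (3).*

*Proof.* In case (i), take any $p\in S$. In case (ii), average $r$ solutions to obtain $p\in S$ with $\tau_j(p)>0$ for all $j$. By Propositions 5.5 and 5.6, $f$ and $g$ are of finite type at $p$. Apply Theorem 4.2. ∎

## 6 APG at the apex of a second-order cone

We show that the last assumption in Theorem 5.7(ii) cannot be omitted. For $x=(\tau,q)\in\mathbb R\times L^2(0,1)$ put

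$$\Psi_x(r):=\tau r-\int_0^rq,\qquad\|x\|^2:=\tau^2+\|q\|_2^2+\int_0^1\frac{\Psi_x(r)^2}{r^5}\,dr .$$

In this section $X$ is the separable Hilbert space of all $x$ with $\|x\|<\infty$. Consider the problem

$$\text{minimize } f(x):=\frac12\int_0^1e^{-1/r}q(r)^2\,dr\quad\text{subject to } x\in K:=\{(\tau,q)\in X:\|2q-\tau\|_2\le\tau\},\tag{19}$$

so that $g=\iota_K$. The quadratic form $f$ satisfies $0\le f\le\frac14\|\cdot\|^2$, and hence is $1$-smooth. If $f(x)=0$, then $q=0$, and $\|x\|<\infty$ forces $\tau=0$. Thus $S=\{0\}$ and $\mu=0$.

For $0<s<1$, the point

$$x^s:=\big(1,\ \mathbf 1_{]0,s/2]}+\tfrac12\mathbf 1_{]s/2,s]}\big)\tag{20}$$

is strictly feasible. It satisfies $1\le\|x^s\|=O(1/s)$ and $f(x^s)\le e^{-1/s}$.

The next lemma says that the objective value of a nearly optimal point can be made much smaller by a very short move.

**Lemma 6.1.** *There are $C>0$ and $A_*>1$ such that the following holds, with $\psi(A):=C(\ln A)^{-3/2}$. If $A\ge A_*$, $x\in K$, $\|x\|\le1$ and $f(x)\le1/A$, then some $w\in K$ satisfies*

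$$\|x-w\|^2+Af(w)\le\psi(A).$$

*Proof.* See Appendix B. ∎

**Theorem 6.2 (failure of strong convergence).** *There is a nonempty open set $O\subseteq X$ with the following property. For every $x_0\in O$ and every admissible parameter sequence, the APG iterates for (19) satisfy $x_k\rightharpoonup0$ and $\|x_k\|\ge\frac12$ for all $k\ge1$.*

*Proof.* For $1\le k<l\le\infty$ put

$$Z(k,l):=\sum_{k\le j<l}t_j\big(W_{j+1}+\|G_j\|^2\big).$$

We show that $Z(1,\infty)$ is small, and then that it bounds the total loss of squared norm.

*Step 1: a comparison estimate.* Let $w\in K$. Since $\gamma_j=\frac12\|G_j\|^2-f(G_j)$, formula (9) gives $R_j(w)\ge f(y_j-w)+\frac14\|G_j\|^2$. Writing $x_{j+1}=w+(y_j-w)-G_j$, we deduce that

$$\delta_{j+1}\le3f(w)+3R_j(w),\qquad\|G_j\|^2\le4R_j(w).$$

For finite $l$, Lemma 3.1(i) and (8) give

$$\sum_{k\le j<l}t_jR_j(w)\le2V_k+\|x_k-w\|^2+A_lf(w).$$

Combining these bounds with Lemma 3.1(iii), we obtain

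$$Z(k,l)\le29\big(V_k+\|x_k-w\|^2+A_lf(w)\big).\tag{21}$$

*Step 2: the starting points.* Let $\varepsilon:=1/3000$ and $M:=9^{291}$. Choose $\bar A\ge A_*$ so large that $M\sum_{n\ge0}\psi(9^n\bar A)\le\varepsilon$. Define the open set

$$O:=\{x:\ \|x\|<1,\ \|Tx\|^2>\tfrac12,\ 1450\,\bar A\,f(Tx)<\varepsilon\}.$$

For $x\in K$ we have $f(Tx)\le f(x)$ and $\|Tx-x\|^2\le\|\nabla f(x)\|^2\le2f(x)$. So $O$ contains $0.9\,x^s/\|x^s\|$ for small $s$.

Let $x_0\in O$. By Lemma 3.1(ii), $\|x_k\|\le1$ for all $k$. Apply (21) with $k=1$, $w=x_1$ and the largest $l$ for which $A_l\le9\bar A$. As $V_1=f(x_1)$, we get $Z(1,l)\le290\bar Af(x_1)\le\varepsilon/5$. Lemma 3.1(iv) then gives $k_0\le l$ with

$$A_{k_0}>\bar A,\qquad A_{k_0}W_{k_0}\le\varepsilon,\qquad Z(1,k_0)\le\varepsilon.$$

*Step 3: iteration.* Suppose that $k_n$ satisfies $A_{k_n}\ge9^n\bar A$ and $e_n:=A_{k_n}W_{k_n}\le\varepsilon$. Put $\psi_n:=M\psi(9^n\bar A)$. Lemma 6.1 applies to $x_{k_n}$ with $A=A_{k_n}$. Insert the resulting $w$ into (21), with $l$ the largest index for which $A_l\le MA_{k_n}$. This gives

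$$Z(k_n,l)\le29(e_n+\psi_n).$$

Apply Lemma 3.1(iv) with $A=9^iA_{k_n}$ for $i=1,\dots,290$. The corresponding index sets are disjoint, and their elements $j$ satisfy $k_n<j\le l$. So one of them contains an index $k_{n+1}$ with

$$e_{n+1}\le\tfrac5{290}Z(k_n,l)\le\tfrac12(e_n+\psi_n)\le\varepsilon.$$

Since $A_{k_{n+1}}\ge9^{n+1}\bar A$, the construction continues. Summation gives $\sum_ne_n\le2e_0+\sum_n\psi_n\le3\varepsilon$. Therefore

$$Z(1,\infty)\le\varepsilon+29\sum_n(e_n+\psi_n)\le117\varepsilon.$$

In particular $\delta_k\to0$. Every weak cluster point of the bounded sequence $(x_k)$ thus lies in $S=\{0\}$, and $x_k\rightharpoonup0$.

*Step 4: the norms.* Because $K$ is a cone, $\langle u_k,x_{k+1}\rangle=0$. Hence

$$\langle G_k,x_{k+1}\rangle=\langle\nabla f(x_{k+1}+G_k),x_{k+1}\rangle\le3\delta_{k+1}+f(G_k).$$

Put $h_k:=\|x_k\|^2$. Expanding $\|y_k\|^2=\|x_{k+1}+G_k\|^2$, we find

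$$h_{k+1}\ge\|y_k\|^2-6\big(W_{k+1}+\|G_k\|^2\big).$$

For $k\ge1$, convexity of $\|\cdot\|^2$ gives $\|y_k\|^2\ge h_k+\frac{t_{k-1}-1}{t_k}(h_k-h_{k-1})$. So the numbers $\zeta_k:=h_{k-1}+t_{k-1}(h_k-h_{k-1})$ satisfy

$$\zeta_1=h_1>\tfrac12,\qquad\zeta_{k+1}\ge\zeta_k-6t_k\big(W_{k+1}+\|G_k\|^2\big).$$

It follows that $\zeta_k\ge\frac12-702\varepsilon\ge\frac14$ for all $k\ge1$. Finally, $h_{k+1}=(1-\frac1{t_k})h_k+\frac1{t_k}\zeta_{k+1}$, and induction gives $h_k\ge\frac14$ for all $k\ge1$. ∎

**Remark 6.3.** The operator $(\tau,q)\mapsto2q-\tau$ in (19) has infinite rank. We do not know whether strong convergence can fail at the apex when all $B_j$ have finite rank, or under a linear matrix inequality of finite size.

## Appendix A

**Proof of Lemma 5.2.** Fix $\eta$ and put $r(v):=D_c(\eta+v,\eta)$. For fixed $v$, the function $\varphi(s):=r(sv)$ is nonnegative and balanced with the same $\theta$, and $\varphi(0)=\varphi'(0)=0$. The inequality $D_\varphi(0,s)\le\theta D_\varphi(s,0)$ reads $s\varphi'(s)\le(1+\theta)\varphi(s)$. Hence

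$$r(sv)\le s^{1+\theta}r(v)\qquad(s\ge1).\tag{22}$$

Let $\varepsilon:=1/(2\theta)$. By convexity, $-\varphi'(-\varepsilon)\ge\varphi(-\varepsilon)/\varepsilon$. Therefore

$$2\theta\varphi(-\varepsilon)\le D_\varphi(1,-\varepsilon)\le\theta D_\varphi(-\varepsilon,1)\le\theta\big(\varphi(-\varepsilon)+2(1+\theta)\varphi(1)\big).$$

Thus $\varphi(-\varepsilon)\le2(1+\theta)\varphi(1)$. With (22), this gives

$$r(-v)\le2(1+\theta)(2\theta)^{1+\theta}\,r(v).\tag{23}$$

The zero set of $r$ is closed and convex. By (22) and (23) it is a linear subspace, which proves (i).

For (ii), put $v:=\xi-\eta$. Then

$$D_c(\xi,\zeta)\le D_c(\eta+v,\zeta)+D_c(\eta-v,\zeta)=r(v)+r(-v)+2D_c(\eta,\zeta),$$

and (23) finishes the proof. ∎

## Appendix B

**Proof of Lemma 6.1.** Put $s:=1/\ln A$ and $\eta:=s^{7/4}$. We take $s$ sufficiently small, and all implied constants are absolute.

Let $x=(\tau,q)$. If $\tau=0$, then $x=0$ and $w=0$ works. So let $0<\tau\le1$. On the half-space $\tau>0$, the cone $K$ is described by

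$$\chi(\tau,q):=\int_0^1q-\frac{\|q\|_2^2}{\tau}\ge0.$$

The function $\chi$ is concave and positively homogeneous, hence superadditive.

*The size of $x$.* Write $q=q_1+q_2$, where $q_1:=q\mathbf 1_{]0,s+\eta]}$. Since $f(x)\le e^{-1/s}$,

$$\|q_2\|_2^2\le2e^{1/(s+\eta)-1/s}\le2e^{-s^{-1/4}/2}\le s^{20}.$$

The constraint gives $\|q_1\|_2^2\le\tau\sqrt{2s}\,\|q_1\|_2+s^{10}$, so $\|q_1\|_2\le\tau\sqrt{2s}+s^5$. Hence $|\int_0^rq|\le2\tau s+2s^5$ for all $r$, and $\Psi_x\ge\tau s-2s^5$ on $[3s,4s]$. As $\|x\|\le1$, this forces $\tau s-2s^5\le32s^2$. Consequently,

$$\tau=O(s),\qquad\|q_1\|_2^2=O(s^3).$$

*Deleting a short interval.* The interval $[s/4,s/2]$ contains at least $s/(8\eta)$ nonoverlapping intervals of length $\eta$. One of them, $J=[r_0,r_0+\eta]$, satisfies $\int_Jq_1^2=O(\eta s^2)$. By the Cauchy–Schwarz inequality, $\nu:=\int_Jq_1=O(\eta s)$.

Extend $q_1$ by zero. Define $q'(r):=q_1(r)$ for $r<r_0$ and $q'(r):=q_1(r+\eta)$ for $r\ge r_0$, and put $x':=(\tau,q')$. Then $q'$ vanishes beyond $s$, and $\|q-q'\|_2^2=O(s^3)$. Moreover, $\Psi_{x'}=\Psi_x$ on $[0,r_0]$, while for $r>r_0$

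$$\Psi_{x'}(r)-\Psi_x(r)=\nu+\int_0^rq_2-\int_r^{r+\eta}q_1 .$$

The first two terms are $O(\eta s)$ uniformly in $r$. The third has $L^2$ norm at most $\eta\|q_1\|_2$. Since $r_0\ge s/4$,

$$\|x-x'\|^2=O\big(s^3+\eta^2s^2\cdot s^{-4}+\eta^2s^3\cdot s^{-5}\big)=O(s^{3/2}).$$

*Restoring feasibility.* We have

$$\tau\chi(x')=\tau\chi(x)-\int_Jq(\tau-q)-\int_0^1q_2(\tau-q_2)\ge-\tfrac14\tau^2\eta-\tau s^{10}.$$

The point $x^s$ from (20) has $\chi(x^s)=s/8$. Put

$$\lambda:=\frac{2\tau\eta+8s^{10}}{s}=O(\eta),\qquad w:=x'+\lambda x^s.$$

Superadditivity gives $\chi(w)\ge0$, so $w\in K$. Also $\|\lambda x^s\|^2=O(\eta^2/s^2)=O(s^{3/2})$.

The second component of $w$ vanishes beyond $s$ and has squared $L^2$ norm $O(s^3)$. Hence $Af(w)=O(s^3)$. Altogether, $\|x-w\|^2+Af(w)=O(s^{3/2})$, as required. ∎

## References

[1] H. Attouch, Z. Chbani, J. Peypouquet and P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, *Math. Program.* 168 (2018).

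[2] H. Attouch and J. Peypouquet, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, *SIAM J. Optim.* 26 (2016).

[3] J.-F. Aujol, C. Dossal and A. Rondepierre, Optimal convergence rates for Nesterov acceleration, *SIAM J. Optim.* 29 (2019).

[4] S. Bartz, H. H. Bauschke, Y. Gao and W. M. Moursi, Strong convergence of FISTA for affinely constrained convex quadratic minimization, arXiv:2604.01636 (2026).

[5] H. H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Math. Oper. Res.* 42 (2017).

[6] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[7] H. H. Bauschke and T. T. Tung, FISTA converges only weakly, arXiv:2612.10287 (2026).

[8] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).

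[9] R. I. Boţ, J. Fadili and D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715 (2025).

[10] R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal.* 18 (1975).

[11] J. V. Burke and J. J. Moré, Exposing constraints, *SIAM J. Optim.* 4 (1994).

[12] A. Chambolle and C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", *J. Optim. Theory Appl.* 166 (2015).

[13] L. Forzani and D. Maldonado, Properties of the solutions to the Monge–Ampère equation, *Nonlinear Anal.* 57 (2004).

[14] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004).

[15] U. Jang and E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513 (2025).

[16] B. Kirchheim, E. Kopecká and S. Müller, Do projections stay close together?, *J. Math. Anal. Appl.* 350 (2009).

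[17] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, 1969.

[18] W. M. Moursi, A. Naguib, V. Pavlovic and S. A. Vavasis, Accelerated proximal gradient methods in the affine-quadratic case: strong convergence and limit identification, arXiv:2511.06560 (2025).

[19] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Dokl. Akad. Nauk SSSR* 269 (1983).

[20] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* 43 (1991).
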